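\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{rmq}{Remark}

\title{\LARGE \bf
Back-and-forth source identification for the 1D wave equation:\\ a short proof of convergence
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper concerns the back-and-forth observer of Chapouly and Mirrahimi, which recovers the profile $q\in H^2\cap H^1_0$ of a source $q(x)\cos(\omega t)$ in the wave equation on $(0,1)$ from the Neumann trace at one end. We give a short, self-contained proof of their convergence theorem, for all positive gains and every observation time $T\ge2$. We assume $\omega\neq0$, a condition which is tacit in their argument and is necessary. The proof rests on an exact formula for the energy of the error, and uses no compactness, invariance principle or operator theory.
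\end{abstract}

\section{INTRODUCTION}

The back-and-forth method of Auroux and Blum~\cite{AB} estimates an initial state from a record of finite length, by running an observer through the record alternately in the two directions of time. For exactly observable systems, its exponential convergence was established by Ito, Ramdani and Tucsnak~\cite{IRT} and by Ramdani, Tucsnak and Weiss~\cite{RTW}.

Chapouly and Mirrahimi~\cite{CM,CMfull} adapted the method to an inverse source problem of the type studied by Yamamoto~\cite{Y}. Given $T>0$, $\omega\in\mathbb{R}$ and $q\in H^2(0,1)\cap H^1_0(0,1)$, their system reads, for $(t,x)\in(0,T)\times(0,1)$,
\begin{equation}\label{source}
\left\{
\begin{array}{l}
u_{tt}-u_{xx}=q(x)\cos(\omega t),\\
u(t,0)=u(t,1)=0,\\
u(0,x)=u_t(0,x)=0,\\
y(t)=u_x(t,0).
\end{array}
\right.
\end{equation}
The frequency $\omega$ and the output $y$ are known, and $q$ is sought. We give a new proof of their main result, whose precise form is Theorem~\ref{thm} below.

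\medskip
\textbf{Claim 1} If $\omega\ne0$ and $T\ge2$, then for any positive gains the successive estimates produced by the observer of~\cite{CM} converge to $q$ in $H^1(0,1)$.
\medskip

\begin{rmq}
The condition $\omega\neq0$ is not stated in~\cite{CM}, but the proof there divides by $\omega^2$. It cannot be removed: for $\omega=0$, identity~\eqref{energy} below shows that the energy of the error is constant, so that Theorem~\ref{thm} would fail for every $q\ne0$.
\end{rmq}
\medskip

We know of two earlier routes to this result. The proof in~\cite{CM,CMfull} follows LaSalle's principle. It uses a time-uniform $H^2\times H^1$ estimate to extract a limit trajectory, and then shows by Fourier series that this trajectory vanishes. (That estimate in fact fails at $T=2$; see Remark~\ref{rmq:H2}.)

The second route, which is the closest to ours, goes through a general theorem of Haine~\cite{H}, extended by Brivadis, Andrieu, Serres and Gauthier~\cite[Theorem~3.9]{BASG}. For a skew-adjoint generator, approximate observability is enough for the back-and-forth iterates to converge strongly. The reason is that one round trip is a self-adjoint contraction $L$, and one can identify the strong limit of its powers. To deduce Claim~1, one must also realize the coupled string and oscillator as a skew-adjoint generator, and prove unique continuation for its finite-energy solutions.

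The proof given here constructs no limit state, trajectory or operator. Let $X$ be the error, $\|X\|$ its energy norm and $\xi_1$ the error on the output. For $q\in C_c^\infty(0,1)$, integration by parts gives
\begin{equation}\label{key}
\|X(nT)\|^2=\int_0^2h(s)\,\xi_1(2nT+s)\,ds,
\end{equation}
with an explicit function $h$ independent of $n$. The energy identity shows that $\xi_1\in L^2(0,\infty)$, so the right-hand side tends to zero. A general $q$ is reached by density.

The cascade form, the observer and the energy are those of~\cite{CM}. The idea of exploiting the adjointness of the two directions of time is taken from~\cite{H}, and our identity~\eqref{mirror} is a version, along one trajectory, of the classical relation $\|L^nx\|^2=\langle x,L^{2n}x\rangle$. Writing a linear functional of the state as an integral of the output is the usual duality of control theory~\cite{L}, and the density step is standard as well (see \cite[Lemma~5.2]{BASG}). Our contribution is to combine these ideas into~\eqref{key}, which replaces both the abstract convergence theorem and the unique continuation argument. None of the cited results is used in the proofs.

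Section~II recalls the cascade form of~\eqref{source}. Section~III describes the observer, solves the error equations by d'Alembert's formula and proves the theorem. Section~IV records two by-products.

\section{The equivalent cascade system}

Extend $q$ to an odd $2$-periodic function, which belongs to $H^2_{loc}(\mathbb{R})$, and set $w(t,x)=\frac12\big(q(x+t)+q(x-t)\big)$. Then
\begin{equation}\label{free}
\left\{
\begin{array}{l}
w_{tt}=w_{xx},\quad w(t,0)=w(t,1)=0,\\
w(0,\cdot)=q,\quad w_t(0,\cdot)=0.
\end{array}
\right.
\end{equation}
As observed in~\cite{CM}, $y$ is the position of an oscillator driven by this free wave.

\medskip
\begin{prp}\label{prp:cascade}
The output $y$ belongs to $C^2([0,T])$, and
\begin{equation}\label{osc}
\ddot y+\omega^2y=w_x(t,0),\qquad y(0)=\dot y(0)=0.
\end{equation}
\end{prp}
\medskip

\textit{Proof.} Let $k(t)=\int_0^t\cos(\omega s)\,ds$ and let $*$ denote convolution in time over $(0,t)$. The function $k*w$ has zero initial and boundary data, and
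$$(k*w)_{tt}=\dot k\,q+k*w_{tt}=q\cos(\omega t)+(k*w)_{xx}.$$
Hence $u=k*w$ and $y=k*w_x(\cdot,0)$, where $w_x(\cdot,0)$ is continuous. Since $\ddot k+\omega^2k=0$, $k(0)=0$ and $\dot k(0)=1$, this gives~\eqref{osc}. \hfill$\square$

\section{The observer and its convergence}

We call the intervals $[jT,(j+1)T]$, $j\in\mathbb{N}$, \emph{sweeps}, and put $\sigma(t)=(-1)^j$ inside the $j$-th one. The function $\theta(t)=\int_0^t\sigma$ runs back and forth through $[0,T]$, and $Y(t)=y(\theta(t))$ is the replayed measurement. With gains $\gamma_1,\gamma_2>0$, the observer of~\cite{CM} starts from zero and obeys
\begin{equation*}
\left\{
\begin{array}{l}
\hat W^1_t=\sigma\hat W^2,\quad \hat W^2_t=\sigma\hat W^1_{xx},\quad \hat W^1(t,1)=0,\\[1mm]
\hat W^1(t,0)=\gamma_1(\hat Z_1-Y)+\gamma_1\gamma_2\big(\hat Z_3-\int_0^tY\big),\\[1mm]
\dot{\hat Z}_1=\sigma\hat Z_2-\gamma_2(\hat Z_1-Y),\\[1mm]
\dot{\hat Z}_2=\sigma\big(\hat W^1_x(t,0)-\omega^2\hat Z_1\big),\quad \dot{\hat Z}_3=\hat Z_1.
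\end{array}
\right.
\end{equation*}
The $n$-th estimate of $q$ is $\hat W^1(2nT,\cdot)$. The error $X=(v,p,\xi_1,\xi_2,\xi_3)$ is the state of the observer minus
$$\textstyle\big(w(\theta,\cdot),\ w_t(\theta,\cdot),\ y(\theta),\ \dot y(\theta),\ \int_0^tY\big).$$
It is denoted $(\tilde W^1,\tilde W^2,\tilde Z_1,\tilde Z_2,\tilde Z_3)$ in~\cite{CM}. By \eqref{free} and \eqref{osc}, the observer equations are equivalent to
\begin{equation}\label{err}
\left\{
\begin{array}{l}
v_t=\sigma p,\quad p_t=\sigma v_{xx},\\[1mm]
v(t,0)=\gamma_1(\xi_1+\gamma_2\xi_3),\quad v(t,1)=0,\\[1mm]
\dot\xi_1=\sigma\xi_2-\gamma_2\xi_1,\\[1mm]
\dot\xi_2=\sigma\big(v_x(t,0)-\omega^2\xi_1\big),\quad\dot\xi_3=\xi_1,
\end{array}
\right.
\end{equation}
and, since $y(0)=\dot y(0)=0$, the initial error is
\begin{equation}\label{init}
X(0)=(-q,0,0,0,0).
\end{equation}

\subsection{Well-posedness}

As in~\cite{CM}, solutions are taken continuous in time with values in $H^2(0,1)\times H^1(0,1)\times\mathbb{R}^3$. By~\eqref{err}, they are then $C^1$ on each sweep with values in $H^1\times L^2\times\mathbb{R}^3$. The boundary conditions and their time derivatives show that $X(t)$ lies in the subspace $\mathcal D$ of $H^2\times H^1\times\mathbb{R}^3$ defined by
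\begin{equation}\label{D}
\begin{array}{ll}
v(0)=\gamma_1(\xi_1+\gamma_2\xi_3),\quad& v(1)=0,\\[1mm]
p(0)=\gamma_1\xi_2,& p(1)=0.
\end{array}
\end{equation}
The state~\eqref{init} belongs to $\mathcal D$. We set
$$P(\lambda)=(\lambda+\gamma_1)(\lambda+\gamma_2)+\omega^2.$$

\begin{prp}\label{prp:wp}
For any $T>0$ and $X(0)\in\mathcal D$, system~\eqref{err} has a unique solution on $[0,\infty)$. For each $n\in\mathbb{N}$ there is $f_n\in H^1(0,T+2)$ such that, for $0\le x\le1$ and $0<s<T$,
\begin{align}
v_x(2nT,x)&=\tfrac12\big(f_n(x)+f_n(2-x)\big),\label{rep1}\\
f_n(s)&=P(d/ds)\,\xi_1(2nT+s).\label{rep2}
\end{align}
\end{prp}
\medskip

\textit{Proof.} Changing the signs of $p$ and $\xi_2$ preserves $\mathcal D$ and turns $\sigma$ into $-\sigma$. It is therefore enough to treat one sweep with $\sigma=1$, which we shift to $[0,T]$.

By d'Alembert's formula, the solutions of $v_t=p$, $p_t=v_{xx}$, $v(t,1)=0$ with the required regularity are given by $v=-\int_x^1v_x$ and
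\begin{equation}\label{dal}
v_x+p=f(t+x),\qquad v_x-p=f(t+2-x),
\end{equation}
with $f\in H^1(0,T+2)$. The initial state prescribes $f$ on $[0,2]$, with no jump at $1$ because $p(0,1)=0$. The condition on $v(t,0)$ holds at $t=0$, so it may be replaced by its derivative $p(t,0)=\gamma_1\xi_2$. What remains of~\eqref{err} is then $\dot\xi_3=\xi_1$ and
\begin{gather}
\dot\xi_1=\xi_2-\gamma_2\xi_1,\qquad
\dot\xi_2=f(t)-\gamma_1\xi_2-\omega^2\xi_1,\label{ode}\\
f(t+2)=f(t)-2\gamma_1\xi_2(t).\label{delay}
\end{gather}
From $f$ on $[0,2]$, the linear equations~\eqref{ode} determine $(\xi_1,\xi_2)$ on $[0,2]$. Then~\eqref{delay} determines $f$ on $[2,4]$, and so on. There is no jump at $2$, since the initial state satisfies $f(0)-f(2)=2p(0,0)=2\gamma_1\xi_2(0)$. By~\eqref{delay} there is none at $4,6,\dots$ either, so $f\in H^1(0,T+2)$. This proves existence and uniqueness.

Finally, \eqref{rep1} follows from~\eqref{dal} at $t=0$, and \eqref{rep2} is obtained by eliminating $\xi_2$ from~\eqref{ode}. \hfill$\square$

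\subsection{Asymptotic analysis}

The following statement is Theorem~1 of~\cite{CM} (where the three scalar errors are printed without their tildes). It implies Claim~1, because $v(2nT,\cdot)=\hat W^1(2nT,\cdot)-q$.

\medskip
\begin{thm}\label{thm}
Let $T\ge2$, $\omega\ne0$, $\gamma_1,\gamma_2>0$ and $q\in H^2(0,1)\cap H^1_0(0,1)$. The solution of \eqref{err}--\eqref{init} satisfies
$$\lim_{n\to\infty}X(2nT)=0\ \text{ in }H^1(0,1)\times L^2(0,1)\times\mathbb{R}^3.$$
\end{thm}
\medskip

\textit{Proof.} Put $\kappa=\gamma_1\gamma_2\omega^2$ and, for two states $X$ and $\bar X$,
$$\langle X,\bar X\rangle=\int_0^1(v_x\bar v_x+p\bar p)\,dx+\gamma_1\omega^2\xi_1\bar\xi_1+\gamma_1\xi_2\bar\xi_2 .$$
By the first line of~\eqref{D}, $\|X\|=\langle X,X\rangle^{1/2}$ also controls $\sup|v|$ and $|\xi_3|$ on $\mathcal D$. It thus suffices to prove that $\|X(nT)\|\to0$.

For $\bar X\in\mathcal D$, the second line of~\eqref{D} gives
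$$\int_0^1v_{xx}\bar p\,dx+\gamma_1v_x(t,0)\bar\xi_2=-\int_0^1v_x\bar p_x\,dx.$$
Hence, by~\eqref{err}, inside each sweep
\begin{equation}\label{weak}
\langle\dot X,\bar X\rangle=\sigma\,a(X,\bar X)-\kappa\,\xi_1\bar\xi_1,
\end{equation}
where $a$ is the antisymmetric form
$$a(X,\bar X)=\int_0^1(p_x\bar v_x-v_x\bar p_x)\,dx+\gamma_1\omega^2(\xi_2\bar\xi_1-\xi_1\bar\xi_2).$$

\textit{Step 1: energy.} Taking $\bar X=X(t)$ in~\eqref{weak} and integrating, we get
\begin{equation}\label{energy}
\|X(t)\|^2+2\kappa\int_0^t\xi_1(s)^2\,ds=\|q'\|_{L^2}^2 .
\end{equation}
As $\kappa>0$, it follows that $\xi_1\in L^2(0,\infty)$.

\smallskip
\textit{Step 2: reflection in time.} For $t\in[0,2nT]$ let $t^*=2nT-t$. Away from the multiples of $T$ we have $\sigma(t^*)=-\sigma(t)$. We apply~\eqref{weak} at $t$ and at $t^*$. The two terms containing $\kappa$ cancel, and
\begin{align*}
\frac{d}{dt}\langle X(t),X(t^*)\rangle
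&=\langle\dot X(t),X(t^*)\rangle-\langle\dot X(t^*),X(t)\rangle\\
&=\big(\sigma(t)+\sigma(t^*)\big)\,a\big(X(t),X(t^*)\big)\\
&=0.
\end{align*}
The continuous function $\langle X(t),X(t^*)\rangle$ is therefore constant. Its values at $t=nT$ and $t=0$ give
\begin{equation}\label{mirror}
\|X(nT)\|^2=\langle X(0),X(2nT)\rangle .
\end{equation}

\textit{Step 3: smooth sources.} Let $q\in C_c^\infty(0,1)$, and define $g,h\in C_c^\infty(0,2)$ by
$$g(s)=-\tfrac12\,q'\big(\min(s,2-s)\big),\qquad h=P(-d/ds)\,g.$$
Since $T\ge2$, \eqref{rep2} holds on all of $(0,2)$. We use in turn \eqref{mirror} with \eqref{init}, then \eqref{rep1}, then \eqref{rep2} with an integration by parts:
\begin{align*}
\|X(nT)\|^2&=-\int_0^1q'(x)\,v_x(2nT,x)\,dx\\
&=\int_0^2g(s)f_n(s)\,ds\\
&=\int_0^2h(s)\,\xi_1(2nT+s)\,ds.
\end{align*}
This is~\eqref{key}. The last integral tends to $0$ by the Cauchy--Schwarz inequality, because $\xi_1\in L^2(0,\infty)$.

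\smallskip
\textit{Step 4: general sources.} Let $r\in C_c^\infty(0,1)$ and let $X_r$ be the error associated with the source $r$. By linearity, \eqref{energy} applies to $X-X_r$, so that
\begin{equation}\label{dens}
\|X(nT)\|\le\|X_r(nT)\|+\|q'-r'\|_{L^2}.
\end{equation}
The first term tends to $0$ by Step~3. The second can be made arbitrarily small, since $C_c^\infty(0,1)$ is dense in $H^1_0(0,1)$. This proves Theorem~\ref{thm}. \hfill$\square$

\section{Concluding remarks}

We keep the assumptions of Theorem~\ref{thm}. Neither remark is needed for its proof.

\medskip
\begin{rmq}
The argument is quantitative. Let $q\in C_c^\infty(0,1)$ and $n\ge1$. Square~\eqref{key} at the indices $n,\dots,2n-1$ and add. Since $\|X\|$ is nonincreasing,
$$n\|X(2nT)\|^4\le\|h\|_{L^2}^2\int_{2nT}^\infty\xi_1(s)^2\,ds.$$
By~\eqref{energy} the integral is at most $\|X(2nT)\|^2/(2\kappa)$, whence
$$\|X(2nT)\|\le\frac{\|h\|_{L^2}}{\sqrt{2\kappa n}}.$$
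For a general $q$, this bound applies to the term $\|X_r\|$ in~\eqref{dens}.
\end{rmq}
\medskip

\begin{rmq}\label{rmq:H2}
If $T=2$ and $q'(0)\ne0$, as for $q=x-x^2$, the error is unbounded in $H^2\times H^1$. Indeed, \eqref{dal} gives
$$(v_x-p)(4n,0)=f_n(2)=(v_x+p)(4n+2,0).$$
On the next sweep the sign of $p$ is reversed, and the same formula gives $(v_x+p)(4n+2,0)=(v_x-p)(4n+4,0)$. Thus $\rho_n=(v_x-p)(4n,\cdot)$ satisfies $\rho_n(0)=-q'(0)$ for all $n$, while $\rho_n\to0$ in $L^2(0,1)$ by Theorem~\ref{thm}. The inequality
$$\rho_n(0)^2\le\|\rho_n\|_{L^2}^2+2\|\rho_n\|_{L^2}\|\rho_n'\|_{L^2}$$
forces $\|\rho_n'\|_{L^2}\to\infty$. The second estimate of \cite[Proposition~3]{CM}, from which compactness is derived there, therefore does not hold at $T=2$. As shown above, the convergence theorem itself remains true at that time.
\end{rmq}

\end{document}
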